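# A Short Proof That the Weighted MLE Is Clone-Robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward functions for language models are learned from comparisons between responses, many of which may be near-duplicates. Procaccia, Schiffer and Zhang (2025) proposed weighting each response by the volume of its Voronoi cell. Their main theorem states that the resulting weighted maximum likelihood estimator (MLE) is robust to approximate clones. We give a short, self-contained proof, which subtracts two first-order conditions at an extremal pair of alternatives. It needs no intermediate optimization problems, no estimates of the objective, and no lower bound on the weights. On a bounded alternative space, the same argument shows that a clone at distance $\epsilon$ changes every reward by $O(\epsilon)$, with a constant independent of the observed alternatives.

## 1 Introduction

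Reinforcement Learning with Human Feedback (RLHF) aligns a language model by fitting a reward function to annotators' choices between pairs of responses. This step resembles an election in which annotators vote and responses are the candidates. As in an election, the outcome may depend on how many versions of one candidate are on the ballot. Language models paraphrase freely, so this dependence is a practical concern.

Procaccia et al. (2025) formalized the desired stability as *robustness to approximate clones*. They showed that the usual regularized MLE lacks it, and introduced the *weighted MLE* as a remedy. Their analysis links the estimators before and after cloning through two auxiliary optimization problems, and uses strong convexity to pass from objective values to rewards. That passage is delicate, because the convexity parameter is proportional to the smallest weight, which a clone can make arbitrarily small.

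This paper has two goals:

1. to prove their theorem by a direct argument that can be checked in a page, and
2. to determine how fast the effect of a clone vanishes as it approaches the original.

### 1.1 Our Results

Our main contribution is a new proof that the weighted MLE is robust to approximate clones (Theorem 4.1). We regard the weights as the distribution of a random opponent. A maximum principle bounds the change in every reward by a constant times the expected distance that this opponent moves. The triangle inequality then shows that a clone moves the opponent very little. Appendix B contains the whole proof and relies on no cited result.

For the second goal, we sharpen the last step when the alternative space is bounded. This gives an $O(\epsilon)$ bound that is uniform over all sets of observed alternatives (Theorem 4.2), and the linear order is optimal. The original analysis states an $O(\sqrt\epsilon)$ bound whose constant depends on the observed set.

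### 1.2 Related Work

Independence of clones is due to Tideman (1987). Siththaranjan et al. (2024) connected standard RLHF to the Borda count, and Conitzer et al. (2024) pointed out the resulting vulnerability to clones. Delemazure (2026) studies approximate clones in ordinal voting. Berriaud and Wattenhofer (2025) study clone-robust weights, and observe that individual Voronoi weights are discontinuous near exact clones.

The closest work is that of Procaccia et al. (2025). The model, the algorithm and the statement of Theorem 4.1 are theirs, as is the only earlier proof we know. The survey of Halpern et al. (2026) restates the theorem without proof, for compact spaces and with $\epsilon$ chosen before the set of alternatives. Theorem 4.2 covers this stronger order of quantifiers.

Our tools have familiar origins. Maximizing a penalized difference of two solutions over pairs of points is the doubling-of-variables method from partial differential equations (Kruzhkov, 1970; Crandall et al., 1992). Appendix A gives further credits and compares the two proofs.

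## 2 Model

We use the model of Procaccia et al. (2025). Alternatives are represented by their contexts, which lie in a measurable set $\mathcal S\subseteq\mathbb R^d$ of volume $0<|\mathcal S|<\infty$. The set $\mathcal S$ need not be bounded, and $\|\cdot\|$ is the Euclidean norm. The algorithm sees a nonempty finite set $\mathcal M$ of alternatives. Different alternatives may have the same context, so exact clones are allowed.

Let $\sigma(t)=1/(1+e^{-t})$. Annotator $i\in\{1,\dots,n\}$ has a reward function $r_i^*:\mathcal S\to\mathbb R$ and chooses $a$ over $b$ with probability $\sigma(r_i^*(a)-r_i^*(b))$. The population's win probability is therefore
$$p(a,b)=\frac1n\sum_{i=1}^n\sigma\big(r_i^*(a)-r_i^*(b)\big).$$
A dataset on $\mathcal M$ is *representative* if its empirical win rates agree with $p$ on all pairs from $\mathcal M$.

**Assumption 2.1.** Every $r_i^*$ is $K$-Lipschitz.

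Put $L=K/4$. Since $\sigma(t)+\sigma(-t)=1$ and $0\le\sigma'\le 1/4$, we have
$$p(a,b)+p(b,a)=1,\qquad |p(a,b)-p(a',b')|\le L\|a-a'\|+L\|b-b'\|. \tag{1}$$
Our proofs apply to every $[0,1]$-valued function $p$ satisfying (1).

## 3 Robustness to Approximate Clones

Robustness asks that a clone receive almost the same reward as its original, and that the existing rewards barely change.

**Definition 3.1** (Procaccia et al., 2025). An algorithm is *robust to approximate clones* if, for each $\mathcal M$ and each $\delta>0$, some $\epsilon>0$ has the following property. Take any $x\in\mathcal M$ and $x'\in\mathcal S$ with $\|x-x'\|\le\epsilon$. Then the outputs $r$ and $r'$ on representative datasets for $\mathcal M$ and $\mathcal M'=\mathcal M\cup\{x'\}$ satisfy
$$|r'(x)-r'(x')|\le\delta\qquad\text{and}\qquad\max_{z\in\mathcal M}|r(z)-r'(z)|\le\delta .$$

## 4 Weighted MLE

Draw $U$ uniformly from $\mathcal S$, and let $Y$ be the member of $\mathcal M$ nearest to $U$, with ties broken uniformly at random. The *weight* of $y\in\mathcal M$ is $w_{\mathcal M}(y)=\Pr(Y=y)$. Fix $\lambda>0$. On a representative dataset, the *weighted MLE* is the function $r:\mathcal M\to\mathbb R$ minimizing
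$$f(r)=-\sum_{a,b\in\mathcal M}w_{\mathcal M}(a)w_{\mathcal M}(b)\,p(a,b)\log\sigma\big(r(a)-r(b)\big)+\frac\lambda2\sum_{a\in\mathcal M}w_{\mathcal M}(a)\,r(a)^2. \tag{2}$$
Because $-\log\sigma$ is convex and nonnegative, a minimizer exists and is unique on the alternatives of positive weight.

Procaccia et al. treat all weights as positive, which is automatic if $\mathcal S$ lies in the closure of its interior. If $w_{\mathcal M}(z)=0$, then $r(z)$ does not occur in (2) and must be specified separately. To include this case, we let $r(z)$ be the unique solution $t$ of
$$\lambda t+\mathbb E\,\sigma\big(t-r(Y)\big)=\mathbb E\,p(z,Y).$$
The left side is an increasing bijection of $\mathbb R$, so this is well defined.

**Theorem 4.1** (Procaccia et al., 2025). *If Assumption 2.1 holds, then the weighted MLE is robust to approximate clones.*

The proof is in Appendix B. To see the idea, take the example from the original paper, where $\mathcal S=[0,1]^2$ and $\mathcal M=\{(0,0),(1,0),(1,1)\}$. Add the clone $x'=(1-\epsilon,1)$ of $x=(1,1)$. The cell of $x$ shrinks to $[1-\epsilon/2,1]\times[1/2,1]$, so its weight falls from $3/8$ to $\epsilon/4$.

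Although the weights change a great deal, the point nearest to $U$ does not. It moves by at most $\epsilon$ unless $U$ is almost equidistant from two old alternatives.

The rewards depend on the weights only through this random point. Indeed, $\lambda r(z)$ equals the true win rate of $z$ against $Y$ minus its fitted win rate. Now consider the alternative whose reward rises most. It loses no ground to any opponent, so its fitted win rate essentially cannot fall. Its true win rate hardly changes, so the rise must be small.

### A Uniform Linear Rate

For the rest of the paper, let
$$c=\frac L\lambda,\qquad C=c\Big(1+\frac1{4\lambda}\Big).$$
On a bounded space, the $\epsilon$ in Definition 3.1 can be taken proportional to $\delta$ and independent of $\mathcal M$.

**Theorem 4.2.** *Suppose Assumption 2.1 holds and $\mathcal S$ lies in a cube of side $R$. For all $\mathcal M$ and $\epsilon$, and all $x,x',r,r'$ as in Definition 3.1, the weighted MLE satisfies*
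$$|r'(x)-r'(x')|\le c\,\epsilon\qquad\text{and}\qquad\max_{z\in\mathcal M}|r(z)-r'(z)|\le \frac{2C\,d^{3/2}R^d}{|\mathcal S|}\,\epsilon .$$

Appendix C gives the proof, together with an example showing that the linear order cannot be improved. Theorem 4.1 does not depend on this result.

## 5 Discussion

The proof of Theorem 4.1 also handles any number of clones added at once, with the same $\epsilon$. It only uses that $\mathcal M'$ contains $\mathcal M$ and that each new alternative is within $\epsilon$ of an old one. Moreover, Lemma B.2 makes no use of Voronoi cells. Any other weighting scheme is robust as long as adding a close clone moves its weights little in Wasserstein distance.

Two limitations remain. Like the original theorem, our results concern representative datasets and unrestricted reward functions. Our constants also grow as $\lambda\to0$, and we do not claim that their dependence on $\lambda$ or $d$ is optimal.

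## A Additional Related Work Details

Our comments on Procaccia et al. (2025) refer to the arXiv version of January 2025. That proof first establishes strong convexity, the first-order conditions, and a priori bounds on the minimizer. It then changes the weights, the alternatives and the win probabilities one at a time, with a separate lemma for each change. We keep only the first-order conditions, and replace the other five statements by Lemma B.2.

This also avoids a difficulty in the last of their lemmas. There, strong convexity is applied to an objective on $\mathcal M'$ with parameter $\lambda\min w_{\mathcal M}$, whereas their convexity lemma supplies $\lambda\min w_{\mathcal M'}$. In the example of Section 4 the latter is at most $\lambda\epsilon/4$. An $O(\epsilon)$ gap in objective values then yields, by itself, only an $O(1)$ bound on rewards. The constants in Lemma B.2 do not involve the weights.

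Lemma B.1 is not new. It is the likelihood equation of Zermelo (1929) and Bradley and Terry (1952), in the weighted and regularized form given by Procaccia et al. We derive it for completeness. The description of the weights by a random point is implicit in their integral formula for the objective, and explicit in Halpern et al. (2026).

Fageot et al. (2024) use the diagonal dominance of such equations to show that regularized scores are monotone in the comparisons. Lemma B.2 exploits the same sign structure, but compares solutions on different sets of alternatives.

Finally, Chazal et al. (2010) control nearest-point maps in $L^1$ by viewing them as gradients of convex functions. They obtain a square-root bound for general Hausdorff perturbations. Appendix C borrows this viewpoint, and gets a linear bound because only one point is added.

## B Proof of Theorem 4.1

We first record the first-order condition.

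**Lemma B.1.** *If $r$ is the weighted MLE on $\mathcal M$ and $Y\sim w_{\mathcal M}$, then*
$$\lambda r(z)=\mathbb E\big[\,p(z,Y)-\sigma\big(r(z)-r(Y)\big)\big]\qquad\text{for all }z\in\mathcal M.$$

*Proof.* We differentiate (2), using $(\log\sigma)'=1-\sigma$. For $y\ne z$, write $q=p(z,y)$ and $s=\sigma(r(z)-r(y))$. The terms $(z,y)$ and $(y,z)$ together contribute to $\partial f/\partial r(z)$ the amount
$$-w_{\mathcal M}(z)w_{\mathcal M}(y)\big[q(1-s)-(1-q)s\big]=-w_{\mathcal M}(z)w_{\mathcal M}(y)(q-s).$$
The term $(z,z)$ is constant, and $q=s=1/2$ when $y=z$. Hence
$$0=\frac{\partial f}{\partial r(z)}=w_{\mathcal M}(z)\Big(\lambda r(z)-\mathbb E\big[p(z,Y)-\sigma(r(z)-r(Y))\big]\Big).$$
This proves the claim if $w_{\mathcal M}(z)>0$. Otherwise the claim is the definition of $r(z)$. ∎

The next lemma is the maximum principle.

**Lemma B.2.** *Let $r$ and $r'$ be the weighted MLEs on any two sets $\mathcal M$ and $\mathcal M'$. Let $Y\sim w_{\mathcal M}$ and $Y'\sim w_{\mathcal M'}$ have any joint distribution. Then for all $z\in\mathcal M$ and $z'\in\mathcal M'$,*
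$$|r(z)-r'(z')|\le c\,\|z-z'\|+C\,\mathbb E\|Y-Y'\|.$$

*Proof.* Choose $(z,z')\in\mathcal M\times\mathcal M'$ to maximize $r(z)-r'(z')-c\|z-z'\|$. By symmetry, it suffices to show that this maximum is at most $C\,\mathbb E\|Y-Y'\|$.

Every value of $(Y,Y')$ is a competing pair, so $r(Y)-r'(Y')-c\|Y-Y'\|\le r(z)-r'(z')$. Rearranging gives
$$r'(z')-r'(Y')\le r(z)-r(Y)+c\|Y-Y'\|. \tag{3}$$
Now subtract the equations of Lemma B.1 at $z$ and at $z'$:
$$
\begin{aligned}
\lambda\big(r(z)-r'(z')\big)
&=\mathbb E\big[p(z,Y)-p(z',Y')\big]+\mathbb E\big[\sigma(r'(z')-r'(Y'))-\sigma(r(z)-r(Y))\big]\\
&\le L\|z-z'\|+L\,\mathbb E\|Y-Y'\|+\frac c4\,\mathbb E\|Y-Y'\|.
\end{aligned}
$$
The first expectation is bounded by (1), and the second by (3) and $0\le\sigma'\le1/4$. Dividing by $\lambda$ finishes the proof. ∎

*Proof of Theorem 4.1.* Let $\mathcal M'=\mathcal M\cup\{x'\}$, where $x\in\mathcal M$ and $\|x-x'\|\le\epsilon$. Let $Y$ and $Y'$ be the members of $\mathcal M$ and $\mathcal M'$ nearest to the *same* uniform point $U\in\mathcal S$, with ties broken uniformly. Apply Lemma B.2 first to two copies of $\mathcal M'$, using $Y'$ for both, and then to $\mathcal M$ and $\mathcal M'$ with $z'=z$. This gives
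$$|r'(x)-r'(x')|\le c\,\epsilon,\qquad \max_{z\in\mathcal M}|r(z)-r'(z)|\le C\,\mathbb E\|Y-Y'\|. \tag{4}$$

It remains to bound the expectation. Let $Z=x$ if $Y'=x'$, and let $Z=Y'$ otherwise. Then $Z\in\mathcal M$ and $\|Z-Y'\|\le\epsilon$. Since $\mathcal M\subseteq\mathcal M'$,
$$\|U-Y\|\le\|U-Z\|\le\|U-Y'\|+\epsilon\le\|U-Y\|+\epsilon .$$
Let $T_\epsilon$ be the event that the distances from $U$ to some two different contexts in $\mathcal M$ differ by at most $\epsilon$. Outside $T_\epsilon$, the last display forces $\|Y-Z\|=0$. Therefore
$$\mathbb E\|Y-Y'\|\le\epsilon+\operatorname{diam}(\mathcal M)\Pr(T_\epsilon). \tag{5}$$

The events $T_\epsilon$ do not depend on $x$ or $x'$, and they decrease to $T_0$ as $\epsilon\downarrow0$. On $T_0$ the point $U$ lies on one of finitely many bisecting hyperplanes, so $\Pr(T_\epsilon)\to\Pr(T_0)=0$. By (5), both bounds in (4) are at most $\delta$ once $\epsilon$ is small enough, simultaneously for all $x$ and $x'$. ∎

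## C Proof of Theorem 4.2

*Proof.* Let $Q\supseteq\mathcal S$ be the cube, and choose coordinates parallel to its edges. With $U,Y,Y'$ as in Appendix B, by (4) it suffices to prove that $\mathbb E\|Y-Y'\|\le 2d^{3/2}R^d\epsilon/|\mathcal S|$. Define
$$h(u)=\operatorname{dist}(u,\mathcal M)^2-\operatorname{dist}(u,\mathcal M')^2=\max\Big\{0,\ \min_{y\in\mathcal M}\big(\|u-y\|^2-\|u-x'\|^2\big)\Big\}.$$
On $Q$, the two distances differ by at most $\epsilon$ and each is at most $R\sqrt d$. Thus $0\le h\le2R\sqrt d\,\epsilon$ on $Q$.

Each expression inside the minimum is affine in $u$, so $h$ is the positive part of a concave piecewise affine function. Along any segment in $Q$, it is therefore first nondecreasing and then nonincreasing, and its total variation is at most $4R\sqrt d\,\epsilon$. By Fubini's theorem,
$$\int_Q|\partial_jh|\le4R^d\sqrt d\,\epsilon\qquad\text{for }j=1,\dots,d.$$

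Outside finitely many hyperplanes, the nearest contexts in $\mathcal M$ and $\mathcal M'$ are unique and locally constant. Hence $\nabla h(U)=2(Y'-Y)$ almost surely, and
$$\mathbb E\|Y-Y'\|\le\frac1{2|\mathcal S|}\sum_{j=1}^d\int_Q|\partial_jh|\le\frac{2d^{3/2}R^d}{|\mathcal S|}\,\epsilon .\qquad ∎$$

To see that the linear order is optimal, take $\mathcal S=[0,1]$, one annotator with $r_1^*(u)=Ku$, $\mathcal M=\{0\}$ and $x'=\epsilon$. Let $\Delta=r'(\epsilon)-r'(0)$. Subtracting the two equations of Lemma B.1 on $\mathcal M'$ gives $\lambda\Delta+\sigma(\Delta)=\sigma(K\epsilon)$. Hence $\Delta/\epsilon\to K/(1+4\lambda)$ as $\epsilon\to0$.
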